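# A Short Proof of Gaussian Convergence for Iterative Proportional Markovian Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Proportional Markovian Fitting (IPMF) solves the Schrödinger Bridge problem by alternating Markovian fitting with marginal corrections. Kholkin et al. (2026) proved that it converges exponentially for Gaussians: for every volatility in dimension one, and for large volatility in higher dimensions. We give a short, self-contained proof of that theorem. In dimension one, the fraction of the error removed by a Markovian fitting step is a ratio of two symmetrized Kullback–Leibler divergences. This identity handles all time grids and, in the limit, continuous time. In higher dimensions, one quadratic identity replaces the differentiation of matrix decompositions. The resulting volatility threshold has no dimension factor and does not involve the initial correlation.

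## 1 Introduction

The Schrödinger Bridge (SB) between two distributions is the process with these marginals that is closest to Brownian motion. Two procedures are commonly used to compute it. **Iterative Proportional Fitting (IPF)** corrects one marginal at a time. **Iterative Markovian Fitting (IMF)** keeps both marginals and improves their coupling (Shi et al., 2023; Peluchetti, 2023; Gushchin et al., 2024).

Kholkin et al. (2026) observed that the bidirectional IMF used in practice interleaves the two procedures, and named it **IPMF**. Their main result, Theorem 3.2, gives exponential convergence for Gaussians. Its proof uses ten auxiliary lemmas and corollaries, seven of which concern the IMF step.

**Our contributions** simplify the analysis of that step.

1. **Dimension one (§4.4).** We derive contraction from the data processing inequality. The argument needs no closed form for the updated correlation and no case analysis of signs. It applies to any number of intermediate times, whereas the original discrete-time statement allows one.
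2. **Higher dimensions (§4.3).** We compare each iterate with the fixed point of a quadratic map. This removes the bi-Lipschitz analysis through singular value and polar decompositions, as well as the induction needed to keep its constants bounded.

The complete proof consists of four short lemmas. Besides linear algebra and elementary Gaussian calculations, it uses only basic properties of KL divergence and Banach's fixed point theorem.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the positive semidefinite order. For $V\succ0$, set
$$|z|_V=\|V^{-1/2}z\|,\qquad d(V'|V)=\|V^{-1/2}V'V^{-1/2}-I\|.$$
A *Gaussian plan* is a nondegenerate Gaussian law on $\mathbb R^D\times\mathbb R^D$. In discrete time, the grid is $0=t_0<t_1<\dots<t_{N+1}=1$ with $N\ge1$, and $\tau=\min_{1\le n\le N}t_n(1-t_n)$. In continuous time, $\tau=1/4$.

## 2 Background

### 2.1 Schrödinger Bridge (SB) Problem

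Fix marginals $p_0,p_1$ and a volatility $\epsilon>0$. The static SB $q^*$ minimizes $\mathrm{KL}(q\|p^{W^\epsilon})$ over couplings $q$ of $p_0$ and $p_1$, where $p^{W^\epsilon}(x_0,x_1)=p_0(x_0)\,\mathcal N(x_1|x_0,\epsilon I)$.

### 2.2 Iterative Proportional Fitting (IPF)

An *IPF step* replaces one marginal and keeps the conditional law of the other endpoint:
$$\mathrm{proj}_1(q)=p_1(x_1)\,q(x_0|x_1),\qquad \mathrm{proj}_0(q)=p_0(x_0)\,q(x_1|x_0).$$

### 2.3 Iterative Markovian Fitting (IMF)

Draw $(X_0,X_1)\sim q$ and join the endpoints by a Brownian bridge $(X_t)$ of volatility $\epsilon$. In discrete time, the density of this process and that of its Markovian projection are
$$\pi=q(x_0,x_1)\,\frac{\prod_{n=0}^N\mathcal N\big(x_{t_{n+1}}\big|x_{t_n},\epsilon(t_{n+1}-t_n)I\big)}{\mathcal N(x_1|x_0,\epsilon I)},\qquad \tilde\pi=\pi(x_0)\prod_{n=0}^N\pi(x_{t_{n+1}}|x_{t_n}).\tag{1}$$
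By induction on $n$, each consecutive pair $(x_{t_n},x_{t_{n+1}})$ has the same law under $\pi$ and $\tilde\pi$.

In continuous time, the Markovian projection is the diffusion started from the law of $X_0$, with drift $\mathbb E[X_1-x\,|\,X_t=x]/(1-t)$ and noise $\sqrt\epsilon\,dW_t$.

In both cases, an *IMF step* returns the endpoint law $\tilde q=\mathrm{IMF}(q)$ of the projection. It has the same marginals as $q$. A tilde on any quantity refers to its value after this step.

## 3 Iterative Proportional Markovian Fitting

On endpoint laws, one IPMF step is
$$q^{4k+4}=\mathrm{proj}_0\circ\mathrm{IMF}\circ\mathrm{proj}_1\circ\mathrm{IMF}\,(q^{4k}).$$
Following Kholkin et al. (2026), we attach an **optimality matrix** $A$ to each Gaussian plan:
$$q=\mathcal N\left(\begin{pmatrix}\eta\\ \nu\end{pmatrix},\begin{pmatrix}Q&P\\P^\top&S\end{pmatrix}\right),\qquad A=S^{-1}P^\top(Q-PS^{-1}P^\top)^{-1}.\tag{2}$$

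**Main result.** Let $p_0=\mathcal N(\mu_0,\Sigma_0)$ and $p_1=\mathcal N(\mu_1,\Sigma_1)$ be nondegenerate, and let $q^0$ be any Gaussian plan with first marginal $p_0$. Write $\mathcal N(\nu_k,S_k)$ for the second marginal of $q^{4k}$ and $A_k$ for its optimality matrix. Choose $c\ge1$ with $c^{-1}\Sigma_1\preceq S_0\preceq c\Sigma_1$, and put
$$u=c\max\{\|\Sigma_0\|,\|\Sigma_1\|\},\qquad r=c\max\{\|\Sigma_0^{-1}\|,\|\Sigma_1^{-1}\|\}.$$

**Theorem 3.1 (Convergence of IPMF for Gaussians).** *Consider either of the following settings:*

- *(i) $D=1$, continuous time or discrete time with any grid, and any $\epsilon>0$;*
- *(ii) any $D$, discrete time with any grid, and $\epsilon\ge64N^2u^3r^2/\tau$.*

*There are $\alpha,\beta\in(0,1)$, depending only on $p_0,p_1,q^0,\epsilon$ and the time setting, such that for all $k\ge0$*
$$d(\Sigma_1|S_k)\le\alpha^{2k}\,d(\Sigma_1|S_0),\qquad |\nu_k-\mu_1|_{\Sigma_1}\le\alpha^k\,|\nu_0-\mu_1|_{\Sigma_1},\tag{3}$$
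$$\|A_k-\epsilon^{-1}I\|\le\beta^{2k}\,\|A_0-\epsilon^{-1}I\|.\tag{4}$$
*Moreover, $\mathrm{KL}(q^{4k}\|q^*)\to0$ and $\mathrm{KL}(q^*\|q^{4k})\to0$.*

These are the conclusions of Theorem 3.2 of Kholkin et al. (2026). In §5 we check that their large-$\epsilon$ condition can also be used in place of the one in (ii).

*Proof idea.* IPF steps leave $A$ unchanged, and IMF steps move it towards $\epsilon^{-1}I$. So $A$ stays bounded, which keeps the endpoint correlation away from one. Each IPF step then shrinks the marginal error by a fixed factor.

**Related works and our novelty.** This outline is due to Kholkin et al. (2026), whose proof is the only earlier one we know. Our Lemma 4.2 condenses their IPF analysis, and the product-rule estimate that opens the proof of Lemma 4.3 follows theirs. Both are proved here. Gaussian formulas for the IMF step go back to Peluchetti (2023) and Gushchin et al. (2024).

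The new steps are the quadratic identity (9) and the divergence ratio (12). The cancellation behind (12) is the one that gives the Pythagorean identity for Markovian projections (Shi et al., 2023; Sokolov & Korotin, 2025, Lemma 1). Writing a symmetrized divergence as a pairing of natural and mean parameters is classical (Kullback, 1959).

Exponential rates are also known for Gaussian IPF alone (Akyildiz et al., 2024). For IMF alone, they are known on finite spaces (Sokolov & Korotin, 2025) and for strongly or weakly log-concave marginals over long time horizons (Gentiloni Silveri et al., 2025). Those results do not treat the alternating procedure from a start with an incorrect marginal, and we do not use them.

## 4 Theoretical Analysis for Gaussians

We identify the optimal plans in §4.1 and study an IPF step in §4.2. The IMF step is treated in §4.3 for large $\epsilon$ and in §4.4 for $D=1$. The theorem follows in §4.5.

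### 4.1 Gaussian plans and optimality

For the plan (2), define the error, the normalized correlation and its norm:
$$E=A-\epsilon^{-1}I,\qquad R=Q^{-1/2}PS^{-1/2},\qquad \rho=\|R\|.$$
For fixed $Q,S\succ0$, nondegeneracy is equivalent to $\rho<1$. Substituting into (2) and taking singular values gives
$$Q^{1/2}A^\top S^{1/2}=(I-RR^\top)^{-1}R,\qquad \|Q^{1/2}A^\top S^{1/2}\|=\frac{\rho}{1-\rho^2}.\tag{5}$$
By block inversion, $-A$ is the lower left block of the inverse covariance matrix. Hence, for some quadratic polynomials $\varphi,\psi$,
$$\log q(x_0,x_1)=x_1^\top Ax_0+\varphi(x_0)+\psi(x_1).\tag{6}$$
The mixed term of $\log\mathcal N(x_1|x_0,\epsilon I)$ is $\epsilon^{-1}x_1^\top x_0$. So (1) gives, for some quadratic polynomials $\varphi_n$,
$$\log\pi=x_1^\top Ex_0+\sum_{n=0}^N\varphi_n(x_{t_n},x_{t_{n+1}}).\tag{7}$$

IPF steps and discrete IMF steps send Gaussian plans to Gaussian plans, because they compose nondegenerate linear Gaussian kernels. Continuous time is checked in §4.4.

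**Lemma 4.1 (Plans with zero error).** *A Gaussian plan $q$ with $E=0$ is fixed by the discrete IMF step. If its marginals are $p_0,p_1$, it is the unique static SB.*

*Proof.* By (7), $\pi$ factorizes over consecutive pairs. It is therefore Markov, and $\tilde\pi=\pi$.

For the second claim, (6) shows that $\log(q/p^{W^\epsilon})$ is a quadratic in $x_0$ plus a quadratic in $x_1$. Its integral is the same under every coupling $q'$ of $p_0$ and $p_1$. Thus $\mathrm{KL}(q'\|p^{W^\epsilon})=\mathrm{KL}(q'\|q)+\text{const}$. ∎

### 4.2 IPF step analysis

Let $(x,y)$ stand for $(x_0,x_1)$ in either order. Write $m_x,m_y$ and $V_x,V_y$ for the marginal means and covariances of a plan $q$, and add primes for a plan $q'$.

**Lemma 4.2 (Plans with a common conditional).** *Suppose that Gaussian plans $q,q'$ have the same conditional law of $y$ given $x$, and let $\rho$ refer to $q$. Then:*

- *(a) $A'=A$;*
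- *(b) if $V_x'\preceq cV_x$ with $c\ge1$, then $V_y'\preceq cV_y$;*
- *(c) $|m_y'-m_y|_{V_y}\le\rho\,|m_x'-m_x|_{V_x}$ and $d(V_y'|V_y)\le\rho^2\,d(V_x'|V_x)$.*

*Proof.* The ratio $q'/q$ depends only on $x$, so (6) gives (a).

Write the common conditional as $\mathcal N(Kx+z,\Gamma)$. Then $V_y=KV_xK^\top+\Gamma$ and $V_y'=KV_x'K^\top+\Gamma$, which gives (b). Also,
$$m_y'-m_y=K(m_x'-m_x),\qquad V_y'-V_y=K(V_x'-V_x)K^\top.$$
Since $V_y^{-1/2}KV_x^{1/2}$ equals $R$ or $R^\top$, (c) follows. ∎

The hypothesis is symmetric, so $q$ may be either the input or the output of an IPF step.

### 4.3 Discrete IMF step analysis for large $\epsilon$

Fix the marginal covariances $Q,S$. Put
$$\kappa=\sqrt{\|Q\|\|Q^{-1}\|\|S\|\|S^{-1}\|},\qquad \delta=\epsilon^{-1}\sqrt{\|Q\|\|S\|}.$$
Let $(a_0,b_0)=(1,0)$, $(a_{N+1},b_{N+1})=(0,1)$, and
$$a_n=\sqrt{\frac{(1-t_n)\|Q\|}{\epsilon t_n}},\qquad b_n=\sqrt{\frac{t_n\|S\|}{\epsilon(1-t_n)}}\qquad(1\le n\le N),$$
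so that $a_nb_n=\delta$ at interior times. Finally, set
$$\gamma=\sum_{n=0}^N(a_nb_{n+1}+b_na_{n+1})+2N\delta.$$

**Lemma 4.3 (Contraction for large $\epsilon$).** *If $\delta\le1/16$ and $\kappa\gamma\le3/8$, then a discrete IMF step satisfies $\|\tilde E\|\le\frac34\|E\|$.*

*Proof.* **The map $R\mapsto\tilde R$ is $\gamma$-Lipschitz.** For $s\le t$, the covariance $\mathrm{Cov}(X_s,X_t)$ is
$$C(s,t)=(1-s)(1-t)Q+stS+(1-s)tP+s(1-t)(P^\top+\epsilon I).\tag{8}$$
Write $C_{ij}=C(t_i,t_j)$. Composing the regressions along the chain $\tilde\pi$ gives
$$\tilde P=C_{01}C_{11}^{-1}C_{12}\cdots C_{NN}^{-1}C_{N,N+1}.$$
Let $R_n=C_{nn}^{-1/2}C_{n,n+1}C_{n+1,n+1}^{-1/2}$. These are normalized correlations, so $\|R_n\|\le1$. Now vary $R$, and put $H_{ij}=C_{ii}^{-1/2}(dC_{ij})C_{jj}^{-1/2}$. By the product rule,
$$d\tilde R=\sum_{n=0}^NR_0\cdots R_{n-1}H_{n,n+1}R_{n+1}\cdots R_N-\sum_{n=1}^NR_0\cdots R_{n-1}H_{nn}R_n\cdots R_N.$$
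We have $C_{00}=Q$, $C_{N+1,N+1}=S$ and $C_{nn}\succeq\epsilon t_n(1-t_n)I$. Therefore, for every $n$,
$$(1-t_n)\|C_{nn}^{-1/2}Q^{1/2}\|\le a_n,\qquad t_n\|C_{nn}^{-1/2}S^{1/2}\|\le b_n.$$
Since $dP=Q^{1/2}(dR)S^{1/2}$, formula (8) yields $\|H_{ij}\|\le(a_ib_j+b_ia_j)\|dR\|$. Hence $\|d\tilde R\|\le\gamma\|dR\|$ on the convex set $\{\|R\|<1\}$, as claimed.

**From $R$ to $E$.** Let $T(R)=\epsilon^{-1}(I-RR^\top)Q^{1/2}S^{1/2}$. By (5),
$$R-T(R)=(I-RR^\top)\,Q^{1/2}E^\top S^{1/2}.\tag{9}$$
On the closed unit ball, $T$ is $2\delta$-Lipschitz and $\|T(R)\|\le\delta$. So $T$ has a fixed point $R_*$, and $\|R_*\|\le\delta$. By (9), the plan with correlation $R_*$ has zero error. By Lemma 4.1, the IMF step fixes it.

It follows that $\|\tilde R-R_*\|\le\gamma\|R-R_*\|$, and so
$$\|\tilde R-T(\tilde R)\|\le(1+2\delta)\gamma\|R-R_*\|\le\frac{1+2\delta}{1-2\delta}\,\gamma\,\|R-T(R)\|.$$
Since $\kappa\ge1$, we also have $\|\tilde R\|\le\delta+\gamma(1+\delta)<1/2$. Apply (9) to both ends of the last display, using $\|(I-\tilde R\tilde R^\top)^{-1}\|\le4/3$ and $\|I-RR^\top\|\le1$. This gives
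$$\|\tilde E\|\le\tfrac43\cdot\tfrac97\,\kappa\gamma\,\|E\|\le\tfrac34\|E\|.\qquad∎$$

### 4.4 IMF step analysis in 1D

**Lemma 4.4 (Contraction for every $\epsilon$).** *Let $D=1$. Let $t$ be any interior grid point, or $t=1/2$ in continuous time, and put*
$$v=\frac1{1-\rho^2}+\frac{(1-t)Q}{\epsilon t},\qquad w=\frac1{1-\rho^2}+\frac{tS}{\epsilon(1-t)}.$$
*Then an IMF step satisfies $|\tilde E|\le\big(1-\frac1{2vw}\big)|E|$.*

*Proof.* **Discrete case.** By Lemma 4.1, we may assume $E\ne0$. Consider the symmetrized divergence
$$J(f,g)=\mathrm{KL}(f\|g)+\mathrm{KL}(g\|f)=\int(f-g)\log\frac fg.$$
By (1) and (7), $\log(\pi/\tilde\pi)$ equals $Ex_0x_1$ plus functions of consecutive pairs. Those functions have the same means under $\pi$ and $\tilde\pi$. Likewise, by (6), $\log(q/\tilde q)$ equals $(A-\tilde A)x_0x_1$ plus functions of single endpoints, which have the same means under $q$ and $\tilde q$. Thus
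$$J(\pi,\tilde\pi)=E\,(P-\tilde P),\qquad J(q,\tilde q)=(A-\tilde A)(P-\tilde P).\tag{10}$$

Next, condition on $x_t$. Under $\tilde\pi$, the endpoints become independent. Under $\pi$, their conditional density is proportional to
$$q(x_0,x_1)\exp\left(-\frac{(x_t-(1-t)x_0-tx_1)^2}{2\epsilon t(1-t)}\right).$$
This Gaussian has inverse covariance $\begin{pmatrix}v/Q&-E\\-E&w/S\end{pmatrix}$, so its squared correlation is $\varrho^2=QSE^2/(vw)$. Its KL divergence from any product law is at least its mutual information $-\frac12\log(1-\varrho^2)\ge\varrho^2/2$. The chain rule for KL therefore gives
$$J(\pi,\tilde\pi)\ge\mathrm{KL}(\pi\|\tilde\pi)\ge\frac{QSE^2}{2vw}>0.\tag{11}$$

Dividing the identities in (10), we obtain
$$\tilde E=(1-\theta)E,\qquad\text{where}\quad\theta=\frac{A-\tilde A}{E}=\frac{J(q,\tilde q)}{J(\pi,\tilde\pi)}.\tag{12}$$
Since $q,\tilde q$ are marginals of $\pi,\tilde\pi$, data processing gives $\theta\le1$. For the lower bound, the function $P\mapsto A=P/(QS-P^2)$ has derivative at least $1/(QS)$. So (10) and (11) give
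$$\theta=\frac{A-\tilde A}{P-\tilde P}\cdot\frac{J(\pi,\tilde\pi)}{E^2}\ge\frac1{2vw}.$$

**Continuous case.** The bound does not depend on the other grid points, so we refine the grid. By (8), for $s\le s'$,
$$\frac{C(s,s')}{C(s,s)}=1+(s'-s)h(s),\qquad h(s)=\frac{(1-s)(P-Q)+s(S-P-\epsilon)}{C(s,s)},$$
and $h$ is continuous on $[0,1]$. Taking $s'=1$ shows that the projected diffusion has the affine drift $\nu-\eta+h(s)(x-\mathbb EX_s)$. Its endpoint law is thus a Gaussian plan with $\tilde P=Q\exp\int_0^1h$. The marginals are those of $q$, because $\frac d{ds}\mathbb EX_s=\nu-\eta$ and $\frac d{ds}C(s,s)=2h(s)C(s,s)+\epsilon$.

Along grids that contain $1/2$ and have mesh tending to zero, the discrete step gives the covariances
$$Q\prod_{n=0}^N\big(1+(t_{n+1}-t_n)h(t_n)\big)\longrightarrow Q\exp\int_0^1h.$$
Since $\tilde E$ is continuous in $\tilde P$, the bound passes to the limit. ∎

### 4.5 Proof of Theorem 3.1

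**Ranges.** Let $\mathcal N(\eta_k,Q_k)$ be the first marginal of $\mathrm{proj}_1(\mathrm{IMF}(q^{4k}))$. IMF steps keep the marginals, and the two IPF steps change their covariances as follows:
$$(\Sigma_0,S_k)\xrightarrow{\ \mathrm{proj}_1\ }(Q_k,\Sigma_1)\xrightarrow{\ \mathrm{proj}_0\ }(\Sigma_0,S_{k+1}).$$
Applying Lemma 4.2(b) in both directions at each step gives
$$c^{-1}\Sigma_0\preceq Q_k\preceq c\Sigma_0,\qquad c^{-1}\Sigma_1\preceq S_k\preceq c\Sigma_1$$
for all $k$. So every marginal covariance lies between $r^{-1}I$ and $uI$.

In setting (ii), put $\zeta=\sqrt{u/(\epsilon\tau)}\le1/(8Nur)\le1/8$. At interior times $a_n,b_n\le\zeta$. Hence
$$\delta\le\zeta^2\le\tfrac1{64},\qquad \kappa\gamma\le ur\,(2N+1)\zeta\le\tfrac38,$$
and Lemma 4.3 applies to every IMF step. In setting (i), Lemma 4.4 applies. Together with Lemma 4.2(a), this shows that $\|E\|$ never increases.

Put $L=u(\|A_0-\epsilon^{-1}I\|+\epsilon^{-1})$. By (5), every plan in the procedure satisfies $\rho^2/(1-\rho^2)\le u\|A\|\le L$. Therefore
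$$\rho^2\le\alpha:=\frac L{1+L}.$$

**Optimality convergence.** In setting (ii), take $\beta=3/4$. In setting (i), we have $v,w\le1+L+u/(\epsilon\tau)$, so take
$$\beta=1-\tfrac12\big(1+L+u/(\epsilon\tau)\big)^{-2}.$$
Each IPMF step contains two IMF steps, which proves (4).

**Marginals convergence.** Apply Lemma 4.2(c), taking for $q$ first the output of $\mathrm{proj}_0$ and then the input of $\mathrm{proj}_1$:
$$d(\Sigma_1|S_{k+1})\le\alpha\,d(Q_k|\Sigma_0)\le\alpha^2\,d(\Sigma_1|S_k).$$
Apply it again, taking for $q$ first the input of $\mathrm{proj}_0$ and then the output of $\mathrm{proj}_1$:
$$|\nu_{k+1}-\mu_1|_{\Sigma_1}\le\sqrt\alpha\,|\mu_0-\eta_k|_{Q_k}\le\alpha\,|\nu_k-\mu_1|_{\Sigma_1}.$$
This proves (3).

**KL convergence.** By (3), $\nu_k\to\mu_1$ and $S_k\to\Sigma_1$. The normalized correlations of $q^{4k}$ lie in the compact ball of radius $\sqrt\alpha<1$. By (4), each of their limit points defines a Gaussian plan with marginals $p_0,p_1$ and $E=0$. That plan is $q^*$ by Lemma 4.1. So the mean and covariance of $q^{4k}$ converge to those of the nondegenerate Gaussian $q^*$, and both KL divergences tend to zero. ∎

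## 5 Discussion

**Comparison of thresholds.** The lower bound on $\epsilon$ in (ii) was used only to verify the hypotheses of Lemma 4.3. The condition in Appendix D.4 of Kholkin et al. (2026) implies those hypotheses too.

To see this, put $\gamma'=\gamma-2N\delta$. Their condition requires a quantity that is at least $6\sqrt D\,\kappa\gamma'$ to be less than one for all marginal covariances in the procedure. Here we read the ratio $t_N/(1-t_N)$ in their Lipschitz constant as $(1-t_N)/t_N$, which is what their derivation gives. If $t_N\ge1/2$, the comparison also holds with the ratio as printed.

For $D\ge2$, their condition thus forces $\kappa\gamma'<1/8$. The AM–GM inequality gives $\gamma'\ge2\sqrt\delta$ if $N=1$, and $\gamma'\ge2(N-1)\delta$ if $N\ge2$. In both cases $\gamma'\ge\max\{2,N\}\,\delta$. Hence $\delta<1/16$ and $\kappa\gamma\le3\kappa\gamma'<3/8$, as required.

**Limitations.** Like the original theorem, Theorem 3.1 requires discrete time and large $\epsilon$ when $D>1$. We do not address the conjecture of Kholkin et al. that exponential convergence holds without these restrictions, or their separate weak convergence theorem for bounded supports.

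## References

- O. D. Akyildiz, P. Del Moral and J. Miguez (2024). Gaussian entropic optimal transport: Schrödinger bridges and the Sinkhorn algorithm. arXiv:2412.18432.
- M. Gentiloni Silveri, G. Conforti and A. Durmus (2025). Exponential convergence guarantees for Iterative Markovian Fitting. *NeurIPS*. arXiv:2510.20871.
- N. Gushchin, D. Selikhanovych, S. Kholkin, E. Burnaev and A. Korotin (2024). Adversarial Schrödinger Bridge Matching. *NeurIPS*.
- S. Kholkin, G. Ksenofontov, D. Li, N. Kornilov, N. Gushchin, A. Suvorikova, A. Kroshnin, E. Burnaev and A. Korotin (2026). Diffusion & Adversarial Schrödinger Bridges via Iterative Proportional Markovian Fitting. *ICLR*. arXiv:2410.02601.
- S. Kullback (1959). *Information Theory and Statistics*. Wiley.
- S. Peluchetti (2023). Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *Journal of Machine Learning Research* 24(374), 1–51.
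- Y. Shi, V. De Bortoli, A. Campbell and A. Doucet (2023). Diffusion Schrödinger Bridge Matching. *NeurIPS*. arXiv:2303.16852.
- K. Sokolov and A. Korotin (2025). Exponential convergence rate for Iterative Markovian Fitting. arXiv:2508.02770.
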